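# A Short Proof of Identifiability in Nonlinear Differentiable Causal Discovery via Conditional Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) showed that, in an identifiable nonlinear additive noise model (ANM), minimizing the dependence among the residuals under an acyclicity constraint recovers the structural functions, and hence the causal graph up to constant edges. Their proof rests on three results of Peters et al. (2014) and, through them, on a case analysis of pairs of graphs. We give a proof of a few lines that uses none of these: up to an additive constant, the true function and the fitted function are the same conditional median. The constant is missing from the original statement and cannot be avoided. We also prove from scratch the theorem's leading case, in which only restricted bivariate identifiability is assumed. There the case analysis is replaced by an induction that cancels one factor of the joint density.

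## 1. Introduction

An observational distribution is usually compatible with many directed acyclic graphs (DAGs), so causal discovery needs restrictions on the mechanisms. Additive noise is one such restriction. Outside exceptional cases, such as linear Gaussian models, it determines the graph (Hoyer et al., 2009; Peters et al., 2014).

Differentiable methods search for this graph by fitting one neural network per variable under a smooth acyclicity constraint (Zheng et al., 2020). Whether the optimum is correct depends on the loss. Berrevoets et al. (2025) proved that a measure of dependence among the residuals is a correct loss for linear non-Gaussian models. The main theorem of Yao et al. (2026, Theorem 3.1) extends this to all identifiable ANMs.

In this work, we simplify the proof of that theorem. The existing route first compares graphs, ruling out reversed edges and then missing edges, and afterwards translates the result into a statement about functions. We compare the functions directly.

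**Related Works:** Yao et al. (2026) invoke Proposition 17, Lemma 32 and Corollary 33 of Peters et al. (2014). The last of these depends on the identifiability theorem for multivariate restricted ANMs, whose argument goes back to Peters et al. (2011, Theorem 2). That argument takes two causally minimal DAGs, splits the neighbours of a node into five classes, and treats four cases, one of which needs d-separation in an auxiliary graph. The same approach is used in later work (Jakobsen et al., 2022; Chikahara, 2026). We know of no shorter published route to the theorem.

Several of our ingredients are borrowed. Reading a structural function off a conditional location parameter is standard, usually with the mean (Peters et al., 2014), and uniqueness of an ANM for a *given* ordering appears in Scetbon et al. (2024). Successive removal of sinks goes back at least to Mooij et al. (2009). Our choice of the last parent of a sink corresponds to the "youngest" node of Peters et al. (2011). The bivariate differential equation is due to Hoyer et al. (2009). The step we have not seen elsewhere is to cancel the sink's factor and then *freeze* its value in the competing model. This removes a node that need not be a sink of the competing graph, so no comparison of the two graphs is required.

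**Contributions:**

1. We derive the theorem from a single identity for conditional medians. The proof cites no result on ANMs, and the identity needs no densities, moments or smoothness.
2. We show that no difficulty is hidden in the word "identifiable". When only the restricted bivariate condition is assumed, a short induction gives the same conclusion without causal minimality or d-separation.

The two proofs are independent, and the first alone proves the theorem.

## 2. Preliminaries

**Notations:** For a DAG $\mathcal G$ on $\{1,\dots,d\}$, let $\mathrm{pa}_{\mathcal G}(j)$ and $\mathrm{nd}_{\mathcal G}(j)$ be the parents and non-descendants of $j$, with $j$ itself excluded. We write $\mathcal G\ge\mathcal H$ if $\mathcal G$ contains every edge of $\mathcal H$. The median
$$\operatorname{med}(Y)=\min\{t:P(Y\le t)\ge 1/2\}$$
always exists and satisfies $\operatorname{med}(Y+c)=\operatorname{med}(Y)+c$. The median of the conditional law of $Y$ given $Z$ is a Borel function of $Z$, written $\operatorname{med}(Y\mid Z)$.

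**Additive Noise Models.** A *representation* of $X=(X_1,\dots,X_d)$ on $\mathcal G$ is a family of Borel functions $g_j:\mathbb R^d\to\mathbb R$ such that $g_j$ depends only on the coordinates in $\mathrm{pa}_{\mathcal G}(j)$ and the residuals $R_j=X_j-g_j(X)$ are mutually independent. In other words, it is an ANM with graph $\mathcal G$ that generates the law of $X$. The true model
$$X_j=f_j(\mathbf{PA}_j)+\varepsilon_j \tag{1}$$
is a representation on a DAG $\mathcal G_0$. We also write $f_j(X)$ for $f_j(\mathbf{PA}_j)$.

The vector $X$ is *Markov* to $\mathcal G$ if each $X_j$ is independent of its non-descendants given its parents. This is equivalent to the definition by d-separation (Lauritzen et al., 1990). Acyclicity gives two elementary facts about any representation.

**(a)** By substitution, $X_{\mathrm{nd}_{\mathcal G}(j)}$ is a function of $(R_i)_{i\ne j}$. So the law of $X_j$, given either its parents or all its non-descendants, is the law of $R_j$ shifted by $g_j(X)$. In particular, $X$ is Markov to $\mathcal G$.

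**(b)** If the $g_j$ are continuous, then $x\mapsto x-g(x)$ is a volume-preserving homeomorphism of $\mathbb R^d$. Indeed, it is the composition of the shears $x_j\mapsto x_j-g_j(x)$, applied in reverse topological order.

**Identifiability.** A DAG is *causally minimal* if $X$ is Markov to it but to none of its proper subgraphs. The model (1) is *identifiable* if exactly one causally minimal DAG, denoted $\mathcal G_0^{min}$, carries a representation of $X$. This is the hypothesis as Yao et al. (2026) spell it out in the first sentence of their proof.

**The Learning Problem.** Let $F_{\theta_j}:\mathbb R^d\to\mathbb R$ be neural networks, of which we use only continuity. Call $\boldsymbol\theta=(\theta_1,\dots,\theta_d)$ *feasible* if it satisfies the acyclicity constraint $h(\boldsymbol\theta)=0$. Then there is a DAG $\mathcal G_{\boldsymbol\theta}$ such that each $F_{\theta_j}$ depends only on the parents of $j$. Let $\mathrm{DM}\ge0$ be any dependence measure that vanishes exactly on mutually independent variables. The population problem is
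$$\min_{\boldsymbol\theta}\ \mathrm{DM}\big(X_1-F_{\theta_1}(X),\dots,X_d-F_{\theta_d}(X)\big)\quad\text{s.t. } h(\boldsymbol\theta)=0. \tag{2}$$

*Example* 2.1. Take a feasible parameter with loss zero and add a constant to the output bias of one network. The graph is unchanged and the residuals remain independent, so the new parameter also minimizes (2). Hence the equality $F_{\hat\theta_j}=f_j$ printed in Yao et al. (2026, Equation (4)) must be read up to a constant, or after normalizing the location of the residuals. Similarly, the loss does not see the values of a network outside the support of $X$.

## 3. Identifiability by dependence measure

We first state the theorem for an arbitrary identifiable ANM, and then treat the sufficient condition named in its original statement.

### 3.1. Global minimizers recover the structural functions

The idea is that every representation can be pruned to a causally minimal graph without changing its residuals. Identifiability says that this graph is always the same, and the functions are then conditional medians given the parents in that graph. The proof is in Appendix C.1.

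**Theorem 3.1** (Yao et al., 2026). *Let $X$ be generated by an identifiable ANM (1), and suppose that some feasible $\boldsymbol\theta^*$ has $F_{\theta_j^*}=f_j$ for all $j$. Then every global minimizer $\hat{\boldsymbol\theta}$ of (2) satisfies $\mathcal G_{\hat{\boldsymbol\theta}}\ge\mathcal G_0^{min}$, and there are constants $c_j$ such that*
$$F_{\hat\theta_j}=f_j+c_j,\qquad \frac{\partial F_{\hat\theta_j}}{\partial x_i}=0\quad\text{whenever } X_i\notin\mathbf{PA}_j. \tag{3}$$
*The first identity holds on the support of $X$, and the second on the interior of the support. If the noise variables have strictly positive densities, both hold on all of $\mathbb R^d$.*

*Remark* 3.2. Strictly positive noise densities are part of the definition of an ANM in Peters et al. (2014), on which the original proof relies. In that setting, (3) therefore holds everywhere. The fitted residual is $\varepsilon_j-c_j$, so $c_j=0$ once noise and residual are centred in the same way, by mean or by median.

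### 3.2. Guarantees under restricted bivariate identifiability

The example of an identifiable model given by Yao et al. (2026) is the restricted ANM of Peters et al. (2014), defined through their Condition 19. We recall it, after deleting from $\mathcal G_0$ every edge $i\to j$ for which $f_j$ is constant in $x_i$. The marginal density $p_A$ of $X_A$ is obtained by integrating the joint density $p$, and conditional densities are ratios of marginals.

**Assumption 3.3.**

1. Each $f_j$ is continuous, and each $\varepsilon_j$ has a continuous, strictly positive density $\rho_j$.
2. For every edge $i\to j$ of $\mathcal G_0$ and every set $S$ with $\mathrm{pa}_{\mathcal G_0}(j)\setminus\{i\}\subseteq S\subseteq\mathrm{nd}_{\mathcal G_0}(j)\setminus\{i\}$, there is a value $x_S$ with the following property. The functions
$$\xi(u)=\log p(x_i=u\mid x_S),\qquad f(u)=f_j(x_S,\,x_i=u),\qquad \nu=\log\rho_j$$
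are three times differentiable, and the equation
$$\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f''f'+\nu'f'''+\frac{\nu'\nu'''f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'} \tag{4}$$
fails at some $(u,v)$ with $\nu''f'\neq0$. Here derivatives of $\xi$ and $f$ are evaluated at $u$, and those of $\nu$ at $v-f(u)$.

Continuity of the densities gives meaning to conditioning on a single value $x_S$, as in Peters et al. (2011, Lemma 2). The second condition serves only to exclude an additive noise model from $X_j$ back to $X_i$ given $X_S=x_S$ (Lemma B.1).

**Theorem 3.4.** *Under Assumption 3.3, let $(g_j)$ be any representation of $X$ by continuous functions, on any DAG $\mathcal G$. Then each $g_j-f_j$ is constant on $\mathbb R^d$, and $\mathcal G\ge\mathcal G_0$. In particular, if a feasible parameter realizes the $f_j$, then every global minimizer of (2) satisfies (3) on $\mathbb R^d$.*

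The proof is in Appendix C.2. The competing model need not be restricted, causally minimal or differentiable, which matters because problem (2) enforces none of these properties. Jakobsen et al. (2022, Proposition 4) proved identifiability against unrestricted competitors for trees and conjectured an extension to DAGs. Theorem 3.4 is an extension of that kind.

## 4. Conclusion

A global minimizer of residual dependence is a second ANM for the same distribution. If the minimal graph is identifiable, the two models have the same functions up to constants, because both are given by the same conditional medians. Under the restricted bivariate condition, the same conclusion follows by matching two factorizations of the density one factor at a time.

## A. Further discussions and limitations

**Limitations.** Like the original theorem, our statements concern global minimizers of the population loss. We do not address finite samples or whether an optimizer reaches the minimum.

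## B. Preliminary results

Theorem 3.1 needs no preliminary result. Theorem 3.4 needs the bivariate computation of Hoyer et al. (2009), which we prove in full. The first paragraph of the proof is there to cover nonsmooth networks, such as those with ReLU activations.

**Lemma B.1.** *Let $\xi,\nu,f$ be three times differentiable. Suppose that*
$$\pi(u,v):=\xi(u)+\nu(v-f(u))=\beta(v)+\eta(u-g(v))\quad\text{for all } u,v\in\mathbb R,$$
*where $\beta$ is any function, $g$ is continuous and $e^\eta$ is a probability density. Then (4) holds wherever $\nu''f'\ne0$.*

*Proof.* Fixing $v$ shows that $\eta$ is three times differentiable and that $\pi_u=\eta'(u-g(v))$. Since $e^\eta$ is integrable, $\eta$ is not affine, so $\eta''(t)\neq0$ for some $t$. Given $v_0$, put $u_0=t+g(v_0)$. As $v\to v_0$,
$$\pi_u(u_0,v)-\pi_u(u_0,v_0)=-\big(\eta''(t)+o(1)\big)\big(g(v)-g(v_0)\big).$$
The left side is differentiable in $v$, so $g$ is differentiable at $v_0$.

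It follows that $\pi_{uv}=-g'(v)\pi_{uu}$ and $\pi_{uvu}=-g'(v)\pi_{uuu}$. Hence $\pi_{uuu}\pi_{uv}=\pi_{uu}\pi_{uvu}$. From the definition of $\pi$,
$$\begin{aligned}
\pi_{uv}&=-\nu''f', & \pi_{uu}&=\xi''+\nu''(f')^2-\nu'f'',\\
\pi_{uvu}&=\nu'''(f')^2-\nu''f'', & \pi_{uuu}&=\xi'''-\nu'''(f')^3+3\nu''f'f''-\nu'f'''.
\end{aligned}$$
Substituting and dividing by $\pi_{uv}$ gives (4). $\square$

## C. Proofs and discussions

### C.1. Theorem 3.1

*Proof of Theorem 3.1.* Let $(g_j)$ be any representation, with graph $\mathcal G$ and residuals $R_j$. By (a), $X$ is Markov to $\mathcal G$. Choose a subgraph $\mathcal H$ with the fewest edges to which $X$ is still Markov, so that $\mathcal H$ is causally minimal. Since $\mathrm{pa}_{\mathcal H}(j)\subseteq\mathrm{pa}_{\mathcal G}(j)\subseteq\mathrm{nd}_{\mathcal H}(j)$, the law of $X_j$ given $X_{\mathrm{pa}_{\mathcal H}(j)}$ equals its law given $X_{\mathrm{pa}_{\mathcal G}(j)}$. By (a), this is the law of $R_j$ shifted by $g_j(X)$. Taking medians,
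$$g_j(X)+\operatorname{med}(R_j)=\operatorname{med}\big(X_j\mid X_{\mathrm{pa}_{\mathcal H}(j)}\big)\quad\text{a.s.} \tag{5}$$
Thus $g_j(X)$ is almost surely a Borel function of $X_{\mathrm{pa}_{\mathcal H}(j)}$, and $\mathcal H$ carries a representation with the same residuals. By identifiability, $\mathcal H=\mathcal G_0^{min}$. Hence $\mathcal G\ge\mathcal G_0^{min}$, and *the right side of (5) is the same for all representations*.

The parameter $\boldsymbol\theta^*$ has loss zero. So every global minimizer has loss zero, which means that $(F_{\hat\theta_j})$ is a representation on $\mathcal G_{\hat{\boldsymbol\theta}}$. Applying (5) to it and to $(f_j)$ gives $F_{\hat\theta_j}(X)=f_j(X)+c_j$ almost surely. By continuity, this identity holds on the support of $X$, and differentiating it on the interior completes (3). If the noise densities are positive, the support is $\mathbb R^d$ by (b). $\square$

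*Remark* C.1. Identifiability is sometimes assumed only within a class of continuous or smooth models with positive noise densities. The proof applies unchanged to any such class containing the true and fitted models, because pruning does not alter the functions. Indeed, $X$ then has a positive density, so (5) holds Lebesgue-almost everywhere. By Fubini's theorem and continuity, $g_j$ itself depends only on the coordinates in $\mathrm{pa}_{\mathcal H}(j)$.

### C.2. Theorem 3.4

*Proof of Theorem 3.4.* We write the density in two ways, match the factors, and take medians.

**1. Two factorizations.** By (b), $X$ has the continuous positive density $p(x)=\prod_j\rho_j(x_j-f_j(x))$. Again by (b), $R=X-g(X)$ has a continuous positive density $q$ with $p(x)=q(x-g(x))$. Independence gives $q(r)=\prod_jq_j(r_j)$ almost everywhere, where $q_j$ is the density of $R_j$. By Fubini's theorem, $q_j$ is almost everywhere proportional to a one-dimensional section of $q$, so we may take it continuous and positive. Then
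$$\prod_{j=1}^d\rho_j\big(x_j-f_j(x)\big)=\prod_{j=1}^d q_j\big(x_j-g_j(x)\big)\qquad\text{for all }x\in\mathbb R^d. \tag{6}$$

**2. The factors agree.** Consider any identity (6) in which the $q_j$ are continuous positive densities and each $g_j$ is a continuous function of the coordinates preceding $j$ in some total order $\prec$. We show by induction on $d$ that the $j$-th factors on the two sides are equal for every $j$. The case $d=1$ is trivial.

Label the nodes so that $d$ is a sink of $\mathcal G_0$. Let $k$ be the $\prec$-last element of $\mathrm{pa}_{\mathcal G_0}(d)\cup\{d\}$, and let $A=\{j:j\preceq k\}$. Integrate (6) over the coordinates outside $A$. On the left, the $d$-th factor involves only $x_A$, and no other factor involves $x_d$. On the right, the factors after $k$ integrate to one, starting from the last. We obtain
$$p_{A\setminus\{d\}}(x_{A\setminus\{d\}})\;\rho_d\big(x_d-f_d(x)\big)=b(x_{A\setminus\{k\}})\;q_k\big(x_k-g_k(x)\big), \tag{7}$$
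where $b=\prod_{j\prec k}q_j(x_j-g_j(x))>0$.

Suppose that $k\ne d$. Then $k\to d$ is an edge of $\mathcal G_0$. The set $S=A\setminus\{k,d\}$ contains the other parents of $d$, and $d$ has no descendants, so Assumption 3.3 provides a value $x_S$. Fix this value, divide (7) by $p_S(x_S)$ and take logarithms. With $u=x_k$ and $v=x_d$, the result is the hypothesis of Lemma B.1. So (4) holds wherever $\nu''f'\ne0$, contrary to the choice of $x_S$.

Hence $k=d$. Integrating (7) over $x_d$ gives $p_{A\setminus\{d\}}=b$, so the $d$-th factors are equal. Cancel them from (6) and freeze $x_d$ at an arbitrary value $t$. What remains is an identity of the same form in $d-1$ variables. Its right side has the functions $g_j(\cdot,t)$. Its left side is the true model for $X_1,\dots,X_{d-1}$, which inherits Assumption 3.3. By induction, the remaining factors are equal for every $t$.

**3. Medians.** As functions of $x_j$, the two $j$-th factors are the same probability density, so they have the same median:
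$$f_j(x)+\operatorname{med}(\varepsilon_j)=g_j(x)+\operatorname{med}(R_j)\qquad\text{for all }x\in\mathbb R^d.$$
Thus $g_j-f_j$ is constant. Assumption 3.3 requires $f'\ne0$ somewhere, so $f_j$ varies with each of its parents. The same is then true of $g_j$, which gives $\mathcal G\ge\mathcal G_0$.

Finally, if a feasible parameter realizes the $f_j$, every global minimizer of (2) has loss zero. It is therefore a representation by continuous functions, and (3) follows. $\square$
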